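\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setK}{\mathcal{K}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\lex}{l^{\mathsf{ex}}}
\newcommand{\lml}{l^{\mathsf{ml}}}
\newcommand{\Lex}{L^{\mathsf{ex}}}
\newcommand{\Lml}{L^{\mathsf{ml}}}
\newcommand{\pI}{\boldsymbol{p}_{\mathrm{I}}}
\newcommand{\pII}{\boldsymbol{p}_{\mathrm{II}}}
\newcommand{\Expect}[1]{\mathrm{E}\{#1\}}

\begin{document}

\title{On Lossless Max-Log Demapping of PAM over the Gaussian
Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Ivanov
\emph{et al.} on equiprobable $M$-ary pulse-amplitude modulation
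(PAM), $M=2^m\ge4$, over the Gaussian channel. At any fixed
signal-to-noise ratio, the max-log L-value of a bit preserves the
mutual information in exactly two cases: the bit separates the left
half of the constellation from the right half, or the constellation
is symmetric and the bit separates the inner half from the outer
half. The longest step of the original proof is a case analysis of an
identity between products of sums of exponentials. Our proof has no
such step. It shows that, in a lossless demapper, two linear pieces
of the max-log L-value that cross the same level are mirror images.
The symmetry of the constellation is then read from their slopes and
roots.
\end{abstract}

\begin{IEEEkeywords}
Bit-interleaved coded modulation, L-values, max-log approximation,
mutual information, sufficient statistic.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In bit-interleaved coded modulation (BICM) \cite{Zehavi,Caire}, the
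receiver summarizes each channel observation by one real number per
coded bit, called an L-value. The exact L-value is the logarithm of a
ratio of two sums. Keeping only the largest term of each sum gives
the max-log L-value \cite{Viterbi}, which is cheaper to compute.

For pulse-amplitude modulation (PAM) over the additive white Gaussian
noise (AWGN) channel, the max-log L-value is piecewise linear in the
observation \cite{Alvarado}. With a suitable correction, a standard
decoder can use all the mutual information (MI) that this L-value
carries \cite{Jalden}. When that MI equals the MI of the exact
L-value was determined by Ivanov, H\"ager, Br\"annstr\"om, Graell i
Amat, Alvarado, and Agrell \cite[Th.~1]{Ivanov}. For equiprobable
symbols and $M\ge4$, their classification leaves symmetric,
Gray-labeled $4$-PAM as the only format that loses nothing in any bit
position.

The proof in \cite{Ivanov} is the only one we know of. Its necessity
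part matches the max-log L-value near two zero-crossings by an affine
map, and uses analyticity to show that this map leaves the exact
L-value invariant. A comparison of derivatives of all orders shows
that the map is a reflection, and nonperiodicity excludes a third
zero-crossing. It then remains to prove that a symmetric exact
L-value can only come from a symmetric constellation. This is the
longest step \cite[Lemma~1 and App.~A]{Ivanov}. It cross-multiplies
sums of exponentials and compares their dominant terms repeatedly, in
a nested case analysis.

In this paper, we prove the full theorem without that step. We apply
the affine matching at every level of the max-log L-value, apart from
finitely many, instead of at level zero alone. All the resulting maps
preserve one compact set, so they are all the same reflection. Since
a linear piece of the max-log L-value determines the two
constellation points that produce it, this reflection also acts on
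the constellation. A single lemma (Lemma~\ref{lem:mirror}) thus
limits the number of zero-crossings and gives the symmetry.

We take three ideas from \cite{Ivanov}: the criterion for
losslessness, the analytic continuation of a local affine relation,
and the monotonicity argument for sufficiency. All three are worked
out in full below. Affine pieces are also played against analyticity
in work on the identifiability of Gaussian mixture models
\cite{Kivva,Wu}. Beyond elementary calculus and probability, we use
only Jensen's inequality and the identity theorem. The latter states
that two real analytic functions on $\R$ coincide if they agree on a
set with an accumulation point in $\R$ \cite[Ch.~1]{Krantz}.

\subsection{Notation}

Random variables are capitalized and vectors are bold. A run of $n$
zeros or ones is written $\mathbf{0}_n$ or $\mathbf{1}_n$. We write
$\Expect{\cdot}$ for expectation, $I(\cdot\,;\cdot)$ for MI, $h$ for
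the binary entropy function, and $\circ$ for composition. Null sets
and ``almost everywhere'' refer to Lebesgue measure.

\section{System Model}

\subsection{Modulator}

Let $M=2^m$ with $m\ge2$. The symbol $X$ is uniformly distributed on
a real constellation $\setS=\{a_1,\dots,a_M\}$ with $a_1<\dots<a_M$.
No energy normalization is needed. The constellation is
\emph{symmetric} if some reflection $R(t)=2y_0-t$ maps it onto
itself.

A \emph{labeling} is an $m\times M$ binary matrix with distinct
columns, column $k$ being the label of $a_k$. Each row is a
\emph{pattern}, i.e., a binary vector
$\boldsymbol{p}=[p_1,\dots,p_M]$ with $M/2$ ones. Until
Section~\ref{sec:bicm}, we fix one pattern. It splits $\setS$ into
the sets $\setS_b=\{a_k:p_k=b\}$, $b\in\{0,1\}$, and the transmitted
bit $B$ is defined by $X\in\setS_B$.

Patterns are \emph{equivalent} if they differ by inverting all bits,
reversing their order, or both. Each of the patterns
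\begin{equation}
\pI=[\mathbf{0}_{M/2},\mathbf{1}_{M/2}],\quad
\pII=[\mathbf{0}_{M/4},\mathbf{1}_{M/2},\mathbf{0}_{M/4}]
\end{equation}
is equivalent only to itself and its inversion.

\subsection{AWGN Channel}

The receiver observes $Y=X+Z$, where $Z$ is independent of $X$ and
Gaussian with mean zero and variance $1/(2\rho)$. The parameter
$\rho\in(0,\infty)$, which is the signal-to-noise ratio (SNR) for a
unit-energy constellation, is arbitrary and fixed.

\subsection{Demappers and L-values}

The exact and max-log L-values are $\Lex=\lex(Y)$ and $\Lml=\lml(Y)$,
where
\begin{align}
\lex(y)&=\log\frac{\sum_{x\in\setS_1}e^{-\rho(y-x)^2}}
                  {\sum_{x\in\setS_0}e^{-\rho(y-x)^2}},
\label{eq:ex}\\
\lml(y)&=\rho\Big[\min_{x\in\setS_0}(y-x)^2
                 -\min_{x\in\setS_1}(y-x)^2\Big].
\label{eq:ml}
\end{align}

Call $y\in\R$ \emph{regular} if, for both values of $b$, the set
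$\setS_b$ has a unique point $x_b(y)$ nearest to $y$. The other
values of $y$ are the midpoints of consecutive elements of $\setS_0$
or of $\setS_1$, and we call them \emph{breakpoints}. They cut $\R$
into finitely many open intervals, on each of which $x_0$ and $x_1$
are constant. For $u\ne v$, define the line
\begin{equation}\label{eq:line}
\begin{split}
\lambda_{u,v}(t)&=\rho\big[(t-u)^2-(t-v)^2\big]\\
&=2\rho(v-u)\Big(t-\frac{u+v}{2}\Big).
\end{split}
\end{equation}
Its slope gives $v-u$ and its root gives $u+v$, so \emph{the line
determines the ordered pair $(u,v)$}. We also need three elementary
facts (cf.~\cite{Alvarado}, \cite[App.~B]{Ivanov}).

\begin{enumerate}
\item[(F1)] By \eqref{eq:ml}, $\lml$ is continuous and coincides with
$\lambda_{x_0(y),x_1(y)}$ on the interval containing a regular point
$y$. No piece has slope zero, because $\setS_0$ and $\setS_1$ are
disjoint. In particular, $|\lml(y)|\to\infty$ as $|y|\to\infty$.

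\item[(F2)] If $p_k\ne p_{k+1}$, then $(a_k+a_{k+1})/2$ is regular
and is a zero of $\lml$. Indeed, $a_k$ and $a_{k+1}$ are equally far
from it, and all other points of $\setS$ are strictly farther.

\item[(F3)] The function $\lex$ is real analytic, and
$|\lex(y)|\to\infty$ as $|y|\to\infty$. Indeed, both sums in
\eqref{eq:ex} are positive and analytic. Each lies between its
largest term and $M/2$ times that term, so $|\lex-\lml|\le\log(M/2)$.
\end{enumerate}

\section{Bit-Level Analysis}

\subsection{Mutual Information}

The max-log approximation is \emph{lossless} if
$I(B;\Lml)=I(B;\Lex)$. The following criterion is
\cite[Lemma~2]{Ivanov} with the null sets made explicit. It is a case
of the classical relation between information and sufficiency
\cite{KL}.

\begin{lemma}\label{lem:criterion}
We have $I(B;\Lml)\le I(B;\Lex)$, with equality if and only if
$\lex=f\circ\lml$ almost everywhere for some measurable function $f$.
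\end{lemma}

\begin{proof}
Let $P=\Pr(B=1\mid Y)=1/(1+e^{-\Lex})$. For any measurable function
$L$ of $Y$, we have $\Pr(B=1\mid L)=\Expect{P\mid L}$, and hence
\begin{equation*}
I(B;Y)-I(B;L)=\Expect{h(\Expect{P\mid L})}-\Expect{h(P)}.
\end{equation*}
Since $h$ is strictly concave, Jensen's inequality shows that this is
nonnegative, and zero if and only if $P=\Expect{P\mid L}$ almost
surely. The last condition says that $P$, or equivalently $\Lex$, is
almost surely a measurable function of $L$. Taking $L=\Lex$ gives
$I(B;\Lex)=I(B;Y)$. Taking $L=\Lml$ then gives the lemma, as $Y$ has
a positive density.
\end{proof}

\subsection{Lossless Max-Log Approximation}

The next lemma contains the main step.

\begin{lemma}\label{lem:mirror}
If the max-log approximation is lossless, there is a reflection $R$
such that any two distinct regular points $y,y'$ with
$\lml(y)=\lml(y')$ satisfy
\begin{equation}\label{eq:mirror}
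y'=R(y),\qquad x_b(y')=R(x_b(y)),\quad b\in\{0,1\}.
\end{equation}
\end{lemma}

\begin{proof}
By (F3), the set $\setK=\{t:|\lex(t)|\le|\lex(0)|+1\}$ is compact and
contains an interval. Let $R$ be the reflection that exchanges
$\min\setK$ and $\max\setK$.

Let $\lambda$ and $\lambda'$ be the lines that coincide with $\lml$
near $y$ and $y'$, respectively. The affine bijection
$T=(\lambda')^{-1}\circ\lambda$ sends $y$ to $y'$, and
$\lml(T(t))=\lml(t)$ for all $t$ near $y$. By
Lemma~\ref{lem:criterion}, $\lex=f\circ\lml$ outside a null set
$\setN$. Hence $\lex(T(t))=\lex(t)$ for all $t$ near $y$ outside the
null set $\setN\cup T^{-1}(\setN)$. By the identity theorem,
$\lex\circ T=\lex$ on all of $\R$.

It follows that $T(\setK)=\setK$. Being monotone, $T$ either fixes
$\min\setK$ and $\max\setK$ or exchanges them. Being affine, it is
therefore the identity or $R$. Since $T(y)=y'\ne y$, we get $T=R$ and
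$y'=R(y)$. Finally, $(R(t)-x)^2=(t-R(x))^2$ and \eqref{eq:line} give
\begin{equation*}
\lambda_{x_0(y'),\,x_1(y')}=\lambda'=\lambda\circ R
=\lambda_{R(x_0(y)),\,R(x_1(y))}.
\end{equation*}
A line determines its pair of points, so \eqref{eq:mirror} follows.
\end{proof}

The classification follows by applying Lemma~\ref{lem:mirror} twice:
to the zeros in (F2), and to observations close to a constellation
point.

\begin{theorem}[{\cite[Th.~1]{Ivanov}}]\label{thm:main}
Consider equiprobable $M$-PAM, $M=2^m\ge4$, over the AWGN channel
with any fixed $\rho>0$. Then $I(B;\Lml)=I(B;\Lex)$ if and only if
\begin{enumerate}
\item[(i)] the pattern is equivalent to $\pI$, or
\item[(ii)] the pattern is equivalent to $\pII$ and the constellation
is symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The necessity proof uses the form of \eqref{eq:ex} only through (F3).
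It therefore also covers arbitrary positive symbol probabilities,
provided that the max-log L-value is still defined by \eqref{eq:ml}.
Indeed, define $\lex$ as the posterior log-odds, which weights each
term in \eqref{eq:ex} by its symbol probability. This function is
analytic and differs from \eqref{eq:ex} by a bounded amount, so (F3)
and both lemmas still hold.
\end{remark}

\section{BICM Analysis}\label{sec:bicm}

Now consider a whole labeling, and let $B_j$ and $L_j$ be the bit and
the L-value of row $j$. The BICM MI is $\sum_{j=1}^m I(B_j;L_j)$. For
$M=4$, the Gray labelings are the eight matrices with one row
equivalent to $\pI$ and the other to $\pII$.

\begin{corollary}[{\cite[Cor.~1]{Ivanov}}]
In the setting of Theorem~\ref{thm:main}, exact and max-log L-values
give the same BICM MI if and only if $M=4$, the constellation is
symmetric, and the labeling is a Gray labeling.
\end{corollary}

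\begin{proof}
By Lemma~\ref{lem:criterion}, the two sums agree exactly when every
row is lossless. Two rows of a labeling are never equal or inversions
of each other, since their columns must show all four bit pairs. By
Theorem~\ref{thm:main}, at most two rows are thus lossless. Exactly
two are lossless if and only if one row is equivalent to $\pI$,
another is equivalent to $\pII$, and the constellation is symmetric.
\end{proof}

In the excluded case $M=2$, the functions \eqref{eq:ex} and
\eqref{eq:ml} are identical.

\section{Conclusions}

We reproved the classification in \cite{Ivanov} of lossless max-log
demapping for equiprobable PAM over the AWGN channel, at every fixed
SNR. For necessity, it suffices to know that the exact L-value is
analytic and that its magnitude tends to infinity. The symmetry of
the constellation comes from the linear pieces of the max-log
L-value, so no identity between sums of exponentials has to be
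analyzed.

\appendix[Proof of Theorem~\ref{thm:main}]

Inverting the pattern inverts $B$ and changes the sign of both
L-values, which affects neither MI. We may therefore assume $p_1=0$.

\subsection{Sufficiency}

For $\pI$, we have $x_1(y)>x_0(y)$ at every regular $y$. By (F1) and
\eqref{eq:line}, $\lml$ is strictly increasing. Thus $y$, and with it
$\lex(y)$, is a continuous function of $\lml(y)$, and
Lemma~\ref{lem:criterion} applies.

For $\pII$ and a constellation symmetric about $y_0$, both sets
$\setS_b$ are symmetric about $y_0$, so both L-values depend only on
$|y-y_0|$. For regular $y>y_0$, the points $x_0(y)$ and $x_1(y)$ lie
in the right half of $\setS$, since a point of the left half is
farther from $y$ than its mirror image. The right half is labeled
$[\mathbf{1}_{M/4},\mathbf{0}_{M/4}]$, so $x_1(y)<x_0(y)$, and $\lml$
is strictly decreasing on $[y_0,\infty)$. Thus $|y-y_0|$, and with it
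$\lex(y)$, is a continuous function of $\lml(y)$, and
Lemma~\ref{lem:criterion} applies again.

\subsection{Necessity}

Suppose that the approximation is lossless, and take $R$ from
Lemma~\ref{lem:mirror}. There cannot be three distinct regular zeros
$z_1,z_2,z_3$ of $\lml$, since \eqref{eq:mirror} would give
$z_2=R(z_1)=z_3$. By (F2), the pattern changes value at most twice.
If it changes once, it is $\pI$.

Otherwise, it consists of a run of zeros, a run of $M/2$ ones, and a
run of zeros. Then $\lml$ is negative outside $[a_1,a_M]$, and by
(F1) it tends to $-\infty$ at both ends of $\R$. Hence it attains a
maximum and takes every smaller value at least twice. The maximum is
attained at a breakpoint, because no piece has slope zero.

Let $b\in\{0,1\}$ and $a\in\setS_b$. On a small interval around $a$,
the unique nearest point of $\setS_b$ is $a$, and $\lml$ takes
infinitely many values. Choose $y$ in this interval so that $\lml(y)$
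is none of the finitely many values taken at breakpoints. This value
is below the maximum, so it is also taken at some $y'\ne y$. Both $y$
and $y'$ are regular, and \eqref{eq:mirror} gives
\begin{equation*}
R(a)=R(x_b(y))=x_b(y')\in\setS_b .
\end{equation*}
Thus $R$ maps each of $\setS_0$ and $\setS_1$ onto itself, and the
constellation is symmetric. As $R$ reverses order, it exchanges the
two runs of zeros. Each therefore has length $M/4$, and the pattern
is $\pII$. \hfill$\square$

\end{document}
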